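# Optimal Sample Complexity of Classification under a Generalized Entropy Fairness Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many samples are needed to learn a classifier whose individual fairness, measured by generalized entropy (GE), meets a given level. Jin, Gim, Lee, and Suh proved that this problem is PAC learnable. For $n$ samples and VC dimension $d$, they bounded the deviation of empirical GE from true GE at the rate $\sqrt{(d\ln(n/d)+\ln(1/\delta))/n}$. We first sharpen their deviation bounds to the optimal order. We then show that a learner can do polynomially better than any uniform deviation bound allows. With no assumption on the distribution other than feasibility, our learner violates the constraint by
$$O\Big((d/n)^{2/3}+\sqrt{\ln(1/\delta)/n}\Big)$$
and keeps the optimal excess error $O(\sqrt{(d+\ln(1/\delta))/n})$. We prove matching lower bounds with no logarithmic gap. We also prove that learners which randomize only over the given hypothesis class cannot attain this rate.

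## 1 Introduction

A fairness requirement is imposed on a training sample, but it is meant to hold on the population. It is therefore important to know how much data is needed to meet the requirement up to a given tolerance.

Speicher et al. (2018) proposed the generalized entropy indices of Shorrocks (1980) as measures of individual unfairness. Jin et al. (2022) used GE as a constraint in empirical risk minimization, and called the resulting problem FERM-GE. Their main theoretical result is that FERM-GE is PAC learnable, which they prove through deviation bounds for GE. To meet the constraint within tolerance $\epsilon$, their uniform bound asks for order $(d\ln(1/\epsilon)+\ln(1/\delta))/\epsilon^2$ samples.

We ask whether that many samples are necessary, and find that they are not. With tolerance $\epsilon$ on fairness and tolerance $\eta\ge\epsilon$ on error, the sample complexity is
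$$\Theta\Big(\frac{d}{\eta^2}+\frac{d}{\epsilon^{3/2}}+\frac{\ln(1/\delta)}{\epsilon^2}\Big).$$
The reason is the additive decomposability of GE. Hypotheses that rarely disagree are easy to compare. Hypotheses that perform alike but often disagree can be recombined into fairer ones, and the improvement is of the order of a between-group term.

Apart from Jin et al. (2022), the closest works are those of Woodworth et al. (2017), Cotter et al. (2019), and Bousquet and Zhivotovskiy (2021).

Standard analyses of fair classification, such as Agarwal et al. (2018) and Donini et al. (2018), control the constraint by uniform convergence. Woodworth et al. use a second sample to enforce equalized odds at a rate that does not depend on the hypothesis class. Cotter et al. extend this idea to constraints given by expectations. They assume that some hypothesis satisfies the constraints with a margin larger than the uniform deviation, and their bounds deteriorate as that margin shrinks. We also split the sample. However, GE is not an expectation, and we assume no margin. In this setting a dependence on $d$ is unavoidable, and we find its order.

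Bousquet and Zhivotovskiy obtain fast agnostic rates by abstaining where nearly optimal hypotheses disagree, building on aggregation methods such as that of Audibert (2007). We borrow their principle that disagreement can be turned into a gain. Our classifiers never abstain, and the gain comes from GE itself. The sorting operation that we use is the uncrossing operation for submodular functions (Lovász 1983). The exponent $2/3$ is familiar under low-noise assumptions (Tsybakov 2004), which we do not make. For the error itself, the order $\sqrt{d/n}$ cannot be improved when the best error is a positive constant; see Mathiasen, Qian, and Zhivotovskiy (2026) for the optimal bound.

Our contributions are as follows.

(i) We find the exact Lipschitz constant of GE and use it to sharpen both deviation theorems of Jin et al. (Theorem 1).

(ii) We give a learner with the sample complexity displayed above (Theorem 2). This is the main result.

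(iii) We show that all three terms are necessary for every class with $d\ge3$ (Theorem 3). We also show that FERM-GE over the original class can require order $d/\epsilon^2$ samples (Theorem 4).

## 2 Problem Formulation

Throughout, $C$ denotes a positive absolute constant that may change from line to line, and $\|\cdot\|$ is the maximum norm. We make the usual measurability assumptions. All proofs are in the appendices.

### 2.1 Definition of Generalized Entropy Index

For $\alpha\ge0$, let $\phi$ be determined by $\phi(1)=\phi'(1)=0$ and $\phi''(x)=x^{\alpha-2}$. That is,
$$\phi(x)=\begin{cases}x-1-\ln x&\text{if }\alpha=0,\\ x\ln x-x+1&\text{if }\alpha=1,\\ \dfrac{x^\alpha-1-\alpha(x-1)}{\alpha(\alpha-1)}&\text{otherwise.}\end{cases}$$
The GE index of a positive random benefit $b$ is $\mathsf E\,\phi(b/\mathsf Eb)$. This agrees with the usual definition, because the term linear in $x-1$ has mean zero.

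### 2.2 Applying GE to Algorithmic Fairness

Let $P$ be a distribution on $\mathcal X\times\{0,1\}$. Let $S$ be an i.i.d. sample of size $n$, with empirical distribution $P_S$. Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$.

As in Jin et al., a hypothesis $h$ gives the individual $(x,y)$ the benefit $a(h(x)-y)+c$, where $c>a>0$. Since GE is scale invariant, we may take the benefit to be $r+h(x)-y$, where $r=c/a>1$.

Let $p(h)=(p_{-1},p_0,p_1)$ be the law of $h(x)-y$ under $P$, and let $p_S(h)$ be its law under $P_S$. The mean benefit, the error, and the GE of a law $p$ are
$$\mu(p)=r+p_1-p_{-1},\qquad R(p)=1-p_0,\qquad F(p)=\sum_{z=-1}^1p_z\,\phi\Big(\frac{r+z}{\mu(p)}\Big).$$
We write $R(h)=R(p(h))$ and $I_\alpha(h,P)=F(p(h))$. Their empirical versions are $R_S(h)$ and $I_\alpha(h,S)$. We use the constants
$$\rho=\frac{r+1}{r-1},\qquad \Phi=\phi(\rho),\qquad B=4\rho^{4\alpha+8}.$$
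The number $\Phi$ is the natural unit for GE. For fixed $\alpha$ and $r\to\infty$, we have $\Phi\sim2/r^2$ and $B\to4$.

### 2.3 Additive Decomposability

Let $\bar p=\sum_jw_jp^j$ be a mixture of laws, and put $\mu_j=\mu(p^j)$ and $\bar\mu=\mu(\bar p)$. Then (Shorrocks 1980; Jin et al. 2022, Theorem 2)
$$F(\bar p)=\sum_jw_j\Big(\frac{\mu_j}{\bar\mu}\Big)^\alpha F(p^j)+V,\qquad V=\sum_jw_j\,\phi\Big(\frac{\mu_j}{\bar\mu}\Big).\tag{1}$$
Usually $j$ ranges over demographic groups, and $V$ is called the between-group term. We let $j$ range over classifiers.

**Example 1.** Take $\alpha=r=2$. A bank has two equally frequent types of applicant, and each applicant repays with probability $1/2$. Hypothesis $h_1$ accepts only the first type, and $h_2$ accepts only the second. Both have GE equal to $1/16$. Their pointwise maximum $h_1\vee h_2$ has GE $1/50$, and their pointwise minimum $h_1\wedge h_2$ has GE $1/18$. All four classifiers have error $1/2$. So recombining $h_1$ and $h_2$ is better than choosing between them.

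### 2.4 The Learning Problem

A randomized hypothesis $D$ is a finitely supported distribution over classifiers. We denote the set of those supported on $\mathcal H$ by $\Delta\mathcal H$. Following Jin et al., the error and GE of $D$ are the averages
$$R(D)=\sum_hD_hR(h),\qquad I_\alpha(D,P)=\sum_hD_hI_\alpha(h,P),$$
and likewise on a sample. Randomized FERM-GE minimizes $R_S(D)$ over $\Delta\mathcal H$ subject to $I_\alpha(D,S)\le\gamma$. Its population value is
$$R^*_\gamma=\inf\{R(D):D\in\Delta\mathcal H,\ I_\alpha(D,P)\le\gamma\}.$$
We call $P$ *feasible* if this set is nonempty.

**Definition 1.** A learner is an $(\epsilon,\eta,\delta)$-*learner at level* $\gamma$ if, for every feasible $P$, its output $\hat D$ satisfies the following with probability at least $1-\delta$:
$$I_\alpha(\hat D,P)\le\gamma+\Phi\epsilon,\tag{2}$$
$$R(\hat D)\le R^*_\gamma+\eta.\tag{3}$$
The learner is *proper* if its output always lies in $\Delta\mathcal H$.

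## 3 Deviation Bounds of Empirical Fairness

This section finds what deviation bounds alone can achieve. They rest on the following inequality.

**Lemma 1.** For all $\alpha\ge0$, $r>1$, and laws $p,q$, we have $|F(p)-F(q)|\le\Phi\|p-q\|$. The constant $\Phi$ is the smallest possible.

**Theorem 1.** Let $0<\delta\le1/2$ and $n\ge d$, and put $\operatorname{dev}(h)=|I_\alpha(h,P)-I_\alpha(h,S)|$. Each statement below holds with probability at least $1-\delta$, simultaneously for all $\alpha\ge0$ and $r>1$.

(i) For a fixed $h$, $\ \operatorname{dev}(h)\le\Phi\sqrt{\ln(4/\delta)/(2n)}$.

(ii) For all $h\in\mathcal H$, $\ \operatorname{dev}(h)\le C\Phi\sqrt{(d+\ln(1/\delta))/n}$.

(iii) For all $h\in\mathcal H$, $\ \operatorname{dev}(h)\le C\Phi\big(\sqrt{R_S(h)\,e_n}+e_n\big)$, where $e_n=(d\ln(2en/d)+\ln(1/\delta))/n$.

For hypotheses with $R(h)\le3/4$ and $R_S(h)\le3/4$, the factor $\Phi$ may be replaced by
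$$\Psi=(1+8\alpha)\max\Big\{\phi\Big(\frac{r-1}{r+3/4}\Big),\ \phi\Big(\frac{r+1}{r-3/4}\Big)\Big\}.$$

Part (i) is Theorem 3 of Jin et al. with their constant $\psi_\alpha$ replaced by $\Phi$. Comparing the formulas shows that $\Phi<\psi_\alpha$ throughout their parameter range. For large $r$, $\psi_\alpha$ is at least of order $1/r$, while $\Phi$ is of order $1/r^2$. For their experimental setting $a=5$, $c=10$, the values are as follows.

| | $\alpha=0$ | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|
| $\psi_\alpha$ | 3.10 | 13.93 | 22 |
| $\Phi$ | 0.90 | 1.30 | 2 |

Parts (ii) and (iii) strengthen their uniform bound, Theorem 4, which has a constant $\tilde\psi_\alpha$ for $\alpha\in\{0,1,2\}$. For these values of $\alpha$ we have $\Psi\le C\tilde\psi_\alpha/r$. In addition, (ii) removes the logarithm, and (iii) improves the rate for accurate hypotheses.

By Theorem 4 below, (ii) has the optimal order. Further progress therefore needs a different learner.

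## 4 FERM-GE with Recombined Hypotheses

**Theorem 2.** Let $\alpha\ge0$, $r>1$, $\gamma\ge0$, $0<\epsilon\le\eta\le1/2$, and $0<\delta\le1/2$. There is an $(\epsilon,\eta,\delta)$-learner at level $\gamma$ that uses at most
$$CB^5\Big(\frac d{\eta^2}+\frac d{\epsilon^{3/2}}+\frac{\ln(1/\delta)}{\epsilon^2}\Big)$$
samples. Its output is supported on at most six classifiers.

In terms of rates, there is a constant $K$ depending only on $B$ such that $n\ge K(d+\ln(1/\delta))$ samples give
$$I_\alpha(\hat D,P)\le\gamma+K\Phi\Big[\Big(\frac dn\Big)^{2/3}+\sqrt{\frac{\ln(1/\delta)}n}\Big],\qquad R(\hat D)\le R^*_\gamma+K\sqrt{\frac{d+\ln(1/\delta)}n}.$$
In particular, if $d\le n^{1/4}$, the learned hypothesis meets the constraint at the dimension-free rate that Theorem 1(i) gives for a single fixed hypothesis.

Randomization is not the source of the faster rate. Suppose that only (2) is required. Take $\eta=1/2$, and select the fairest of the six classifiers on a fresh sample. By Theorem 1(i), this gives a deterministic classifier satisfying (2) from $CB^5(d/\epsilon^{3/2}+\ln(1/\delta)/\epsilon^2)$ samples.

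We now describe the learner. Let $\operatorname{DIS}(h_1,\dots,h_k)$ be the set of points where $h_1,\dots,h_k$ do not all agree. The *sorted classifiers* of this tuple are
$$g_i=\mathbf 1\{h_1+\dots+h_k\ge i\},\qquad i=1,\dots,k.$$
They satisfy $g_1\ge\dots\ge g_k$ and $\sum_ig_i=\sum_ih_i$.

**Definition 2.** A class $W$ is $\omega$-*thin* on $S$ if
$$P_S(\operatorname{DIS}(h_1,\dots,h_k))\le\omega\sqrt k\quad\text{for all }k\text{ and all }h_1,\dots,h_k\in W.$$
It is $\omega$-*nested* on $S$ if $\min\{P_S(h>h'),P_S(h'>h)\}\le\omega$ for all $h,h'\in W$.

Below, $M=C\sqrt B$ with a sufficiently large $C$, and all samples are drawn independently. Algorithm 1 replaces $\mathcal H$ by a short list.

> **Algorithm 1: Building a list of candidates**
>
> Set $\xi_j=2^{-j}\eta$, $\ \omega_j=12\sqrt{B\xi_j}$, $\ N=(2/\epsilon)^{10}$, and $t=\ln(8N/\delta)$. Let $L$ be the least $j\ge0$ with $\xi_j\le\epsilon$.
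>
> 1. Draw a sample $S$ of size $\lceil M(d+\ln(1/\delta))/\eta^2\rceil$. Partition $\mathcal H$ according to the grid cube of side $\eta/2$ that contains $p_S(h)$. The parts are the cells of level $0$. Whenever a cell $W$ is created, here or below, choose a member $h_W$ and add it to the list.
> 2. For $j=0,\dots,L-1$, draw a sample $S_j$ of size $n_j=\lceil M(d+t)\xi_j^{-3/2}\rceil$. Treat each cell $W$ of level $j$ as follows.
>    - If $W$ is not $\omega_j$-thin on $S_j$, take a violating tuple, add its sorted classifiers to the list, and *close* $W$.
>    - Otherwise, partition $W$ according to the grid cube of side $\xi_j/4$ that contains $p_{S_j}(h)-p_{S_j}(h_W)$. The parts are cells of level $j+1$. Abort if there are more than $1000$ parts.
> 3. Return the list.

The exponent $3/2$ arises as follows. At accuracy $\xi$, disagreement of order $\sqrt\xi$ yields a between-group term of order $\xi$. This gain makes further comparison within the cell unnecessary. If the disagreement is smaller, comparison at accuracy $\xi$ costs only $d\sqrt\xi/\xi^2$ samples. Testing tuples of every length, and not only pairs, avoids a logarithmic factor.

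Choosing from the list by a union bound would cost a further $\ln(1/\epsilon)/\epsilon^2$ samples. Algorithm 2 avoids this cost, because the candidates that it cannot improve are almost nested.

> **Algorithm 2: FERM-GE followed by repair**
>
> Set $d'=\min\{d,11\log_2(2/\epsilon)\}$ and $\xi=\min\{\eta,\epsilon\sqrt{d'}\}$.
>
> 1. If $d'=d$, let $\mathcal G=\mathcal H$. Otherwise let $\mathcal G$ be the output of Algorithm 1. Put $\mathcal G^+=\{g\vee g',\,g\wedge g':g,g'\in\mathcal G\}$.
> 2. Draw samples $S$ and $S'$, each of size $\lceil M(d'/\eta^2+\ln(1/\delta)/\epsilon^2)\rceil$.
> 3. For each $g\in\mathcal G$, look for a mixture $D$ of at most three members of $\mathcal G^+$ such that
> $$I_\alpha(D,S)\le I_\alpha(g,S)-3\Phi\xi,\qquad R_S(D)\le R_S(g)+5B^2\xi.$$
> If one exists, call $g$ *repaired* and set $T(g)=D$. Otherwise set $T(g)=g$.
> 4. Minimize $R_{S'}(D)$ over $D\in\Delta\mathcal G$ subject to $I_\alpha(D,S')\le\gamma+2\Phi\epsilon$. Let $\tilde D$ be a minimizer supported on at most two classifiers. Abort if the problem is infeasible.
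> 5. Return $\hat D=\sum_g\tilde D_g\,T(g)$.

Step 4 is a linear program over the finitely many labelings of $S'$. It has one constraint besides normalization, so a two-point minimizer exists. After an abort the learner returns an arbitrary classifier. The learner of Theorem 2 is Algorithm 2 with both $\epsilon$ and $\eta$ divided by $13B^2$.

## 5 Lower Bounds

In this section $\tau=\gamma/\Phi$, and we assume
$$0<\tau\le\frac1{32B^3},\qquad 0<\epsilon\le\frac{\tau^2}{64},\qquad 0<\eta\le\frac\tau{16},\qquad 0<\delta\le\frac18.\tag{4}$$

**Theorem 3.** Let $\mathcal H$ be any class with $d\ge3$. Consider a learner that uses $n$ samples, and suppose that its guarantee holds with probability at least $1-\delta$ for every feasible $P$.

(a) If it guarantees (2), then $n\ge d/(CB^5\epsilon^{3/2})$.

(b) If it guarantees (2), then $n\ge\tau\ln(1/\delta)/(CB^2\epsilon^2)$.

(c) If it guarantees (3), then $n\ge\tau d/(C\eta^2)$.

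Thus Theorem 2 is optimal up to a constant factor for all fixed $\alpha$ and $r$, and for every fixed level $\gamma$ in the range (4).

**Theorem 4.** For every $d\ge1$ there is a class of VC dimension $d$ on which every proper learner guaranteeing (2) needs $n\ge\tau d/(CB\epsilon^2)$ samples.

Theorem 4 applies to FERM-GE over $\mathcal H$ and to the Hedge algorithm of Jin et al. It also shows that Theorem 1(ii) has the right order. Indeed, if $\sup_h\operatorname{dev}(h)\le\Phi\epsilon/2$, then the minimizer of empirical GE satisfies (2). In particular, a dimension-free bound such as Theorem 1(i) cannot in general hold for all hypotheses simultaneously.

## 6 Summary

We determined the sample complexity of classification under a GE constraint as a function of $d$, $\epsilon$, $\eta$, and $\delta$. Uniform convergence and proper learning can both require order $d/\epsilon^2$ samples. Recombining hypotheses lowers the cost of the fairness requirement to $d/\epsilon^{3/2}+\ln(1/\delta)/\epsilon^2$, with no loss in the rate for error. These results concern sample size only. We do not claim that the algorithms are computationally efficient, and the dependence on $B$ and $\gamma$ in Theorems 2–4 is not optimized.

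## Appendix A: Properties of Generalized Entropy

In the appendices, $G=F/\Phi$ and $\tau=\gamma/\Phi$. We write $G(h)$, $G_S(h)$, $G(D)$, and $G_S(D)$ for the corresponding values of $I_\alpha/\Phi$.

### A.1 Proof of Lemma 1

Put $x_z=(r+z)/\mu(p)\in[1/\rho,\rho]$. Consider a direction $e$ with $\sum_ze_z=0$. Along it, $\mu'/\mu=\sum_ze_zx_z$. The identity $x\phi'(x)=\alpha\phi(x)+x-1$ gives $\sum_zp_zx_z\phi'(x_z)=\alpha F$. Hence the directional derivative is
$$F'=\sum_ze_z\,\chi(x_z),\qquad\text{where }\chi(x)=\phi(x)-\alpha F(p)\,x.\tag{5}$$
For three coordinates with sum zero, $\frac12\sum_z|e_z|=\|e\|$. It therefore suffices to show that $\chi(x_z)-\chi(x_{z'})\le\Phi$ for all $z,z'$.

The series $\phi(e^s)=\sum_{k\ge2}(1+\alpha+\dots+\alpha^{k-2})s^k/k!$ has nonnegative coefficients. Thus $\phi(1/x)\le\phi(x)$ for $x\ge1$, and $0\le\phi\le\Phi$ on $[1/\rho,\rho]$. If $z\ge z'$, then $\chi(x_z)-\chi(x_{z'})\le\phi(x_z)\le\Phi$.

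If $z<z'$, convexity gives $\chi(x_z)\le\max\{\chi(x_{-1}),\chi(x_{z'})\}$, so we may assume $z=-1$. Rescale the benefit $b$ to lie in $[1,\rho]$. Let $\nu$ be its mean, and put $\theta=(\nu-1)/(\rho-1)$. By the definition of $\phi$ and by convexity,
$$\nu^\alpha F=\mathsf E\phi(b)-\phi(\nu)\le\theta\Phi-\phi(\nu)\le\theta(\Phi-\phi(\nu)).$$
Consequently,
$$\chi(x_{-1})-\chi(x_{z'})\le\phi(1/\nu)+\alpha F\,\frac{\rho-1}\nu\le\phi(\nu)+\frac{\alpha(1-1/\nu)}{\nu^\alpha}(\Phi-\phi(\nu))\le\Phi.$$
The last step uses $\alpha(1-1/\nu)\le\alpha\ln\nu\le\nu^\alpha$.

At $p=(1,0,0)$, in the direction $e=(-1,0,1)$, the derivative (5) equals $\phi(\rho)$. So the constant is sharp. ∎

### A.2 Curvature

Put $\Lambda=\rho^{\alpha+2}$, so that $B=4\Lambda^4$. Bernoulli's inequality gives $\alpha(\rho-1)\le\Lambda$. On $[1/\rho,\rho]$ we have $1/\Lambda\le\phi''\le\Lambda$, and hence
$$\frac{(\rho-1)^2}{2\Lambda}\le\Phi\le\frac{\Lambda(\rho-1)^2}2.$$
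For $\mu\in[r-1,r+1]$ we have $(\rho-1)/(2\rho)\le1/\mu\le(\rho-1)/2$. It follows that, for $b,\mu\in[r-1,r+1]$,
$$\frac\Phi{2\Lambda^2}\le\frac1{\mu^2}\le\frac{\Lambda\Phi}2,\qquad \phi\Big(\frac b\mu\Big)\ge\frac{\Phi\,(b-\mu)^2}{4\Lambda^3}.\tag{6}$$

**Lemma 2.**

(a) $\operatorname{Var}_p(z)/B\le G(p)\le R(p)$.

(b) If $\mu(p)=\mu(q)$ and $R(p)\le R(q)$, then $G(p)\le G(q)$.

(c) Regard $G$ as a function $G(u,u')$ of $(u,u')=(p_1,p_{-1})$. Its second derivative in a direction $(e,e')$ is at most $B(|e|+|e'|)^2$ in absolute value. When $u+u'\le q_0:=1/(4B^2)$, both partial derivatives lie in $[1/(2B),1]$.

*Proof.* (a) The lower bound follows from (6). The upper bound is Lemma 1 with $q=(0,1,0)$.

(b) At fixed $\mu$, the function $F$ is affine in $R$. Its slope is $\frac12(\phi(x_{-1})+\phi(x_1))-\phi(x_0)\ge0$.

(c) Differentiate $\mu^\alpha F=\mathsf E\phi(b)-\phi(\mu)$ twice along a line. This gives
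$$F''=-\mathsf E[(b/\mu)^\alpha]\,(\mu'/\mu)^2-2\alpha(\mu'/\mu)F'.$$
With $\ell=|e|+|e'|$, we have $|\mu'|\le\ell$ and $|F'|\le\Phi\ell$. By (6), $|G''|\le(\Lambda^2/2+\Lambda)\ell^2\le B\ell^2$.

By polarization, every entry of the Hessian is at most $2B$ in absolute value. At $(0,0)$ the partial derivatives are $\phi(1\pm1/r)/\Phi\ge1/B$, by (5) and (6). On $u+u'\le q_0$ they are therefore at least $1/B-2Bq_0=1/(2B)$. They are at most $1$ by Lemma 1. ∎

### A.3 The gain from a chain of classifiers

The next lemma holds under any distribution, including an empirical one.

**Lemma 3.** Let $g_1\ge\dots\ge g_k$ be classifiers with probability weights $w_j$. Put $\bar p=\sum_jw_jp(g_j)$ and $\mu_j=\mu(p(g_j))$. Let $v$ be the variance of $\mu_j$ under $w$. Suppose that a classifier $h$ and a number $\xi>0$ satisfy
$$G(\bar p)\le G(h)+\xi,\qquad R(\bar p)\le R(h)+\xi,\qquad v\ge4B\xi.$$
Then some mixture $D$ of $h,g_1,\dots,g_k$ satisfies
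$$G(D)\le G(h)-3\xi,\qquad R(D)\le R(h)+5B^2\xi.$$

*Proof.* Let $D'$ give $g_j$ a weight proportional to $w_j\mu_j^\alpha$. In the notation of (1), put
$$Z=\sum_jw_j(\mu_j/\bar\mu)^\alpha=1+\alpha(\alpha-1)V.$$
Then (1) says that $\Phi G(D')=(F(\bar p)-V)/Z$. Hence
$$F(\bar p)-\Phi G(D')=V\,\frac{1+\alpha(\alpha-1)F(\bar p)}Z=V\,\frac{\sum_z\bar p_z(r+z)^\alpha}{\sum_jw_j\mu_j^\alpha}\ge\frac V\Lambda.$$
By (6), $V\ge\Phi v/(4\Lambda^3)$. Thus $G(D')\le G(\bar p)-v/B$.

Since the classifiers are ordered, $|R(g_i)-R(g_j)|\le P(g_i\ne g_j)=|\mu_i-\mu_j|$. Also,
$$|\mu_i^\alpha-\mu_j^\alpha|\le\frac{\alpha(r+1)^\alpha}{r-1}|\mu_i-\mu_j|.$$
A covariance is half the mean product of differences over two independent indices. Therefore
$$R(D')-R(\bar p)=\frac{\operatorname{Cov}_w(\mu_j^\alpha,R(g_j))}{\sum_jw_j\mu_j^\alpha}\le\frac{\alpha\rho^\alpha}{r-1}\,v\le Bv.$$

Finally, take $D=(1-\lambda)h+\lambda D'$ with $\lambda=4B\xi/v\le1$. Then $G(D)\le G(h)+\xi-4\xi$ and $R(D)\le R(h)+\xi+4B^2\xi$. ∎

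## Appendix B: Concentration Tools and Proof of Theorem 1

### B.1 Known results

We use the following results, in which $t\ge1$. For (T1), (T2), and Dudley's bound, see Boucheron, Bousquet, and Lugosi (2005).

**(T1)** For a class of sets of VC dimension at most $d$, with probability at least $1-e^{-t}$, every member $E$ satisfies $|P_S(E)-P(E)|\le C\sqrt{(d+t)/n}$.

**(T2)** (Relative deviations of Vapnik and Chervonenkis.) For a class of sets with growth function $\Pi$, with probability at least $1-e^{-t}$, every member $E$ satisfies
$$\big(\sqrt{P_S(E)}-\sqrt{P(E)}\big)^2\le C(\ln\Pi(2n)+t)/n.$$
For VC dimension at most $d\le n$, Sauer's lemma gives $\Pi(2n)\le(2en/d)^d$.

**(T3)** (Haussler 1995.) Let $Q$ be any distribution and $0<s\le1$. A class of VC dimension at most $d$ is covered by at most $(C/s)^d$ balls of radius $s$ in the distance $Q(h\ne h')$.

**(T4)** (Bartlett, Bousquet, and Mendelson 2005, Theorem 2.1.) Let $\mathcal F$ be a fixed class of $[-1,1]$-valued functions with variances at most $\sigma^2$. With probability at least $1-e^{-t}$,
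$$\sup_{f\in\mathcal F}|P_Sf-Pf|\le C\big(\mathfrak R_S+\sigma\sqrt{t/n}+t/n\big),$$
where $\mathfrak R_S$ is the empirical Rademacher average of $\mathcal F$. By Dudley's bound, $\sqrt n\,\mathfrak R_S\le C\int_0^\infty\sqrt{\ln\mathcal N(u)}\,du$, where $\mathcal N(u)$ is the covering number of $\mathcal F$ at radius $u$ in $L_2(P_S)$.

For each $z$, the sets $\{(x,y):h(x)-y=z\}$ with $h\in\mathcal H$ form a class of VC dimension at most $d$. So (T1) and (T2) apply to each coordinate of $p(h)$.

### B.2 Proof of Theorem 1

By Lemma 1, it suffices to bound $\|p_S(h)-p(h)\|$. This quantity does not depend on $\alpha$ or $r$.

For (i), the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) says that an empirical distribution function deviates by more than $s$ with probability at most $2e^{-2ns^2}$. This controls $p_{-1}$ and $p_1$ together. Hoeffding's inequality gives the same bound for $p_0$. Now set $4e^{-2ns^2}=\delta$.

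Part (ii) follows from (T1).

For (iii), apply (T2) to $p_{-1}$ and $p_1$. Their empirical values are at most $R_S(h)$, so each deviates by at most $C(\sqrt{R_S(h)e_n}+e_n)$. The deviation of $p_0$ is at most the sum of the two.

For the last assertion, work on the convex set $\{p:R(p)\le3/4\}$, where $|\mu-r|\le3/4$. There every $\phi(x_z)$, and hence $F$, is at most $\Psi/(1+8\alpha)$. Also $x_1-x_{-1}=2/\mu\le8$. So the values $\chi(x_z)$ in (5) differ by at most $\Psi$. ∎

### B.3 Thin classes and nested classes

Let $N_S(W,s)$ be the covering number of $W$ at radius $s$ in the distance $P_S(h\ne h')$. Put
$$J_S(W)=\int_0^1\sqrt{\ln N_S(W,u^2)}\,du.$$
Suppose that $W$ and $h_0\in W$ are fixed before $S$ is drawn, and let $\sigma^2=\sup_{h\in W}P(h\ne h_0)$. For each $z$, apply (T4) to the functions $\mathbf 1\{h(x)-y=z\}-\mathbf 1\{h_0(x)-y=z\}$. With probability at least $1-e^{-t}$,
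$$\sup_{h\in W}\big\|(p_S(h)-p_S(h_0))-(p(h)-p(h_0))\big\|\le C\Big(\frac{J_S(W)+\sigma\sqrt t}{\sqrt n}+\frac tn\Big).\tag{7}$$

**Lemma 4.** Let $W$ have VC dimension at most $d$.

(a) If $W$ is $\omega$-thin on $S$, then $J_S(W)\le C\sqrt{d\omega}$.

(b) If $W$ is $\omega$-nested on $S$, then $J_S(W)\le C(1+\sqrt d\,\omega^{1/4})$.

*Proof.* (a) The diameter of $W$ is at most $\sqrt2\,\omega$, so $N_S(W,s)=1$ for $s\ge2\omega$.

Let $s<2\omega$. Start from any $h_1\in W$. Append members of $W$ as long as one of them enlarges the disagreement set by empirical mass more than $s/4$. Let $h_1,\dots,h_k$ be the final tuple and $A$ its disagreement set.

If $k\ge2$, thinness gives $ks/8\le(k-1)s/4\le\omega\sqrt k$. Hence
$$P_S(A)\le\omega\sqrt k\le8\omega^2/s.$$
If $k=1$, then $A$ is empty and the same bound on $P_S(A)$ holds.

Outside $A$, every member of $W$ differs from $h_1$ on mass at most $s/4$. So any two members differ outside $A$ on mass at most $s/2$. If $P_S(A)=0$, one ball suffices. Otherwise apply (T3) to $P_S(\cdot\mid A)$ with radius $s^2/(16\omega^2)$, which corresponds to mass at most $s/2$ inside $A$. This gives $N_S(W,s)\le(C\omega/s)^{2d}$. Therefore
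$$J_S(W)\le\int_0^{\sqrt{2\omega}}\sqrt{2d\ln(C\omega/u^2)}\,du\le C\sqrt{d\omega}.$$

(b) For $h,h'\in W$, we have $P_S(h\ne h')\le|P_S(h=1)-P_S(h'=1)|+2\omega$. For $4\omega\le s\le1$, group the values $P_S(h=1)$ into intervals of length $s/2$. This shows $N_S(W,s)\le3/s$, so this range contributes at most $C$ to $J_S(W)$.

For $u\le\min\{1,2\sqrt\omega\}$, (T3) bounds the integrand by $C\sqrt{d/u}$. This range contributes at most $C\sqrt d\,\omega^{1/4}$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Analysis of Algorithm 1

**Lemma 5.** With probability at least $1-\delta/2$, Algorithm 1 returns a list $\mathcal G$ of at most $(2/\epsilon)^{11}$ classifiers with the following property. For every $h\in\mathcal H$ there is $D^h\in\Delta\mathcal G$ such that
$$G(D^h)\le G(h)+\epsilon,\qquad R(D^h)\le R(h)+6B^2\eta.\tag{8}$$

*Proof.* **Size of the list.** There are at most $(3/\eta)^3$ cells of level $0$, and $2^L<2\eta/\epsilon$. Since $\eta\le1/2$, the total number of cells is at most
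$$(3/\eta)^3\sum_{j\le L}1000^j\le54\eta^7(2/\epsilon)^{10}\le N.$$
A violating tuple has length $k<\omega_j^{-2}\le1/\epsilon$. So the list has at most $N(1+1/\epsilon)\le(2/\epsilon)^{11}$ members.

**Good events.** By (T1), the first sample estimates every $p(h)$ within $\eta/4$, except with probability $\delta/4$.

Now fix a level $j<L$, condition on the earlier samples, and write $\xi=\xi_j$ and $\omega=\omega_j$. The disagreement sets of $k$-tuples from $\mathcal H$ have $\Pi(2n_j)\le(2en_j/d)^{kd}$. Apply (T2) with $t+k$ in place of $t$, and take a union bound over $k\ge1$. Except with probability $e^{-t}$, for every $k$, every such set $A$ satisfies
$$\Big(\sqrt{P_{S_j}(A)}-\sqrt{P(A)}\Big)^2\le Ck\,\frac{d\ln(2en_j/d)+t}{n_j}\le\frac{k\omega^2}4.\tag{9}$$
The last step uses $n_j/d\ge M\xi^{-3/2}$, the bound $\ln(2ex)/x\le Cx^{-2/3}$ for $x\ge1$, and $t/n_j\le\xi/M$.

For each cell $W$ of level $j$, inequality (7) holds on $S_j$ with $h_0=h_W$, except with probability $e^{-t}$. The total failure probability is at most $\delta/4+2Ne^{-t}=\delta/2$. From now on assume that no failure occurs.

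**Cells shrink.** We show by induction that every cell $W$ of level $j$ satisfies
$$\|p(h)-p(h')\|\le\xi_j\quad\text{for all }h,h'\in W.\tag{10}$$
At level $0$ the distance is at most $\eta/2+2\cdot\eta/4=\eta$.

Suppose that (10) holds for $W$ and that $W$ is $\omega$-thin on $S_j$. By (9) with $k=2$, every $h\in W$ satisfies
$$P(h\ne h_W)\le\min\{1,\,2\sqrt2\,\omega+\omega^2\}\le4\omega.$$
By Lemma 4(a), the right side of (7) is then at most
$$C\Big(\sqrt{\frac{\omega(d+t)}{n_j}}+\frac t{n_j}\Big)\le C\Big(\frac{B^{1/4}}{\sqrt M}+\frac1M\Big)\xi\le\frac\xi8.$$
Hence each part of $W$ has diameter at most $\xi/4+2\cdot\xi/8=\xi_{j+1}$, which proves (10) at the next level. Moreover, the estimated differences lie in $[-9\xi/8,9\xi/8]^3$. This set meets at most $10^3$ grid cubes, so the algorithm does not abort.

**Closed cells.** Let $W$ be closed at level $j$. Let $h_1,\dots,h_k$ be the violating tuple, $A$ its disagreement set, and $g_1,\dots,g_k$ its sorted classifiers. We have $\omega\sqrt k<P_{S_j}(A)\le1$, so the right side of (9) is at most $\omega\sqrt k/4$. It follows that $P(A)\ge\omega\sqrt k/4$.

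Give the $g_i$ equal weights. The mean benefits of $g_1$ and $g_k$ differ by $P(A)$. Thus the variance in Lemma 3 satisfies
$$v\ge\frac{P(A)^2}{2k}\ge\frac{\omega^2}{32}\ge4B\xi.$$
The vector $p(h)$ is affine in $h$, and $\sum_ig_i=\sum_ih_i$. Hence $\bar p=\frac1k\sum_ip(h_i)$, and (10) gives $\|\bar p-p(h_W)\|\le\xi$.

By Lemma 1, we may apply Lemma 3 to $h_W$. It gives $D\in\Delta\mathcal G$ with $G(D)\le G(h_W)-3\xi$ and $R(D)\le R(h_W)+5B^2\xi$. By (10), this $D$ satisfies (8) for every $h\in W$.

**Remaining cells.** A hypothesis $h$ that lies in no closed cell lies in a cell $W$ of level $L$. Then $D^h=h_W$ satisfies (8), by (10) and Lemma 1. ∎

The mixtures $D^h$ depend on $P$. They are used only in the analysis.

### C.2 Analysis of the repair step

Condition on the class $\mathcal G$, which has VC dimension at most $d'$. Then $\mathcal G^+\supseteq\mathcal G$ has VC dimension at most $Cd'$, by Sauer's lemma. In the rest of this appendix, $n$ is the common size of $S$ and $S'$, $\xi$ is as in Algorithm 2, and $t=\ln(10/\delta)$.

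The next lemma is a one-sided uniform deviation bound. It compares the true GE after repair with the empirical GE before repair.

**Lemma 6.** With probability at least $1-4e^{-t}$, every $g\in\mathcal G$ satisfies
$$G(T(g))\le G_{S'}(g)+\epsilon,\qquad R(T(g))\le R_{S'}(g)+6B^2\eta.$$

*Proof.* The choice of $n$ gives $(d'+t)/n\le C\xi^2/M$. By (T1), except with probability $2e^{-t}$,
$$\|p_S(g)-p(g)\|\le\xi\quad\text{and}\quad\|p_{S'}(g)-p(g)\|\le\xi\qquad\text{for all }g\in\mathcal G^+.\tag{11}$$

**Repaired classifiers.** If $g$ is repaired, then (11) and Lemma 1 give
$$G(T(g))\le G_S(T(g))+\xi\le G_S(g)-2\xi\le G_{S'}(g).$$
In the same way, $R(T(g))\le R_{S'}(g)+(5B^2+3)\xi\le R_{S'}(g)+6B^2\eta$.

**The other classifiers are almost nested.** Let $W$ be the set of unrepaired classifiers, which we may assume is nonempty. It does not depend on $S'$. For $g,g'\in W$, put $u=P_S(g>g')$ and $u'=P_S(g'>g)$. We claim that $uu'<4B\xi$.

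Suppose not. Put $\theta=u/(u+u')$ and
$$\bar p=\theta\,p_S(g\vee g')+(1-\theta)\,p_S(g\wedge g'),\qquad \bar p'=(1-\theta)\,p_S(g\vee g')+\theta\,p_S(g\wedge g').$$
The empirical mean benefits of $g$, $g'$, and $g\vee g'$ exceed that of $g\wedge g'$ by $u$, $u'$, and $u+u'$, respectively. Hence $\mu(\bar p)=\mu(p_S(g))$ and $\mu(\bar p')=\mu(p_S(g'))$.

Also $\bar p+\bar p'=p_S(g)+p_S(g')$. So, after exchanging $g$ and $g'$ if necessary, $R(\bar p)\le R_S(g)$. Lemma 2(b) then gives $G(\bar p)\le G_S(g)$.

For the chain $g\vee g'\ge g\wedge g'$ with weights $\theta$ and $1-\theta$, the variance is
$$v=\theta(1-\theta)(u+u')^2=uu'\ge4B\xi.$$
Lemma 3, applied under $P_S$, now gives a repair of $g$ supported on $g$, $g\vee g'$, and $g\wedge g'$. This contradicts $g\in W$ and proves the claim.

Thus $W$ is $2\sqrt{B\xi}$-nested on $S$. Under any distribution, the mass of $\{g>g'\}$ is the difference of the mean benefits of $g\vee g'$ and $g'$. By (11), this mass changes by at most $8\xi$ from $S$ to $S'$. Hence $W$ is $10\sqrt{B\xi}$-nested on $S'$.

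**Deviation on $W$.** Recall that $\xi\le\epsilon\sqrt{d'}$ and $d'\le11\log_2(2/\epsilon)$. Lemma 4(b) gives
$$J_{S'}(W)\le C\big(1+B^{1/8}(d')^{9/16}\epsilon^{1/8}\big)\le CB^{1/8}.$$
Conditionally on $S$, fix $h_0\in W$. Apply (7) on $S'$ with $\sigma\le1$, and apply Hoeffding's inequality to $p_{S'}(h_0)$. These two bounds fail with total probability at most $2e^{-t}$. When they hold together with (11),
$$\sup_{g\in W}\|p_{S'}(g)-p(g)\|\le C\Big(\frac{B^{1/8}+\sqrt t}{\sqrt n}+\frac tn\Big)\le\epsilon.$$
Since $T(g)=g$ on $W$, Lemma 1 completes the proof. ∎

### C.3 Completion of the proof

Let $P$ be feasible. Fix $D^*\in\Delta\mathcal H$ with $G(D^*)\le\tau$ and $R(D^*)\le R^*_\gamma+\epsilon$.

If $\mathcal G=\mathcal H$, put $D^\circ=D^*$. Otherwise condition on the event of Lemma 5, and put $D^\circ=\sum_hD^*_hD^h$. In this second case the VC dimension of $\mathcal G$ is at most $\log_2|\mathcal G|\le d'$. In both cases $D^\circ\in\Delta\mathcal G$ is independent of $S'$, and
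$$G(D^\circ)\le\tau+\epsilon,\qquad R(D^\circ)\le R^*_\gamma+\epsilon+6B^2\eta.$$

Let $U=\sum_gD^\circ_g\|p_{S'}(g)-p(g)\|$. The coordinate variances of $p_{S'}(g)$ sum to at most $1/n$, so $\mathsf EU\le1/\sqrt n$. Changing one observation changes $U$ by at most $1/n$. By McDiarmid's inequality, except with probability $e^{-t}$,
$$U\le(1+\sqrt t)/\sqrt n\le\epsilon.$$

On this event $G_{S'}(D^\circ)\le\tau+2\epsilon$, so $D^\circ$ is feasible in Step 4. Therefore $R_{S'}(\tilde D)\le R_{S'}(D^\circ)\le R(D^\circ)+\epsilon$. Averaging Lemma 6 over $\tilde D$ gives
$$G(\hat D)\le\tau+3\epsilon,\qquad R(\hat D)\le R^*_\gamma+2\epsilon+12B^2\eta\le R^*_\gamma+13B^2\eta.$$
The total failure probability is at most $\delta/2+5e^{-t}=\delta$. The support of $\hat D$ has at most $2\cdot3$ members.

The sizes $n_j$ grow geometrically, so the total sample size is at most
$$CM\Big(\frac{d+\ln(1/\delta)}{\eta^2}+\frac{d+\ln(1/(\epsilon\delta))}{\epsilon^{3/2}}+\frac{\ln(1/\delta)}{\epsilon^2}\Big)\le CM\Big(\frac d{\eta^2}+\frac d{\epsilon^{3/2}}+\frac{\ln(1/\delta)}{\epsilon^2}\Big).$$
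Here we used $\epsilon\le\eta$, $\delta\le1/2$, and $\ln(1/\epsilon)\le\epsilon^{-1/2}$.

Dividing $\epsilon$ and $\eta$ by $13B^2$ yields (2) and (3), and multiplies the sample size by at most $CB^4$. Since $M=C\sqrt B$, Theorem 2 follows. ∎

## Appendix D: Proofs of Theorems 3 and 4

We use two standard testing bounds (Tsybakov 2009, Chapter 2).

**Assouad's method.** Let $P_\sigma$, for $\sigma\in\{0,1\}^k$, be distributions. Suppose that their Kullback–Leibler divergence is at most $\kappa$ whenever the indices differ in one coordinate. Let an estimator return a distribution over $\{0,1\}^k$. Let $\operatorname{err}$ be the mean fraction of wrong coordinates under the returned distribution.

If $n\kappa\le1/8$, Pinsker's inequality bounds the total variation between neighboring sample laws by $1/4$. Then $\mathsf E\operatorname{err}\ge3/8$ for uniform $\sigma$. Hence, for some $\sigma$, we have $\operatorname{err}>1/8$ with probability at least $2/7>\delta$. So if $\operatorname{err}>1/8$ forces a learner to fail, the learner needs
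$$n>1/(8\kappa).\tag{12}$$
For Bernoulli laws we use $\mathrm{KL}(s\|s')\le(s-s')^2/(s'(1-s'))$.

**Two-point bound.** Suppose that a test between $P_0$ and $P_1$ uses $n$ samples and has both error probabilities at most $\delta$. Then $n\,\mathrm{KL}(P_1\|P_0)\ge\ln(1/(4\delta))$.

### D.1 Proof of Theorem 3

Take a shattered set $\{x_L,x_R,x_1,\dots,x_k\}$, where $k=d-2\ge d/3$. Each construction below specifies a total mass of at most $q_0=1/(4B^2)\le1/64$. The remaining mass is split equally between $(x_L,0)$ and $(x_R,1)$.

Call $h$ *anchored* if $h(x_L)=0$ and $h(x_R)=1$. An anchored classifier has $G\le R\le q_0\le1/(16B)$.

Any other classifier has $R\ge0.49$. For such a classifier, $h(x)-y$ takes two distinct values with probability at least $0.49$ each. So Lemma 2(a) gives $G\ge0.24/B$.

Correcting a classifier at $x_L$ and $x_R$ therefore lowers both $R$ and $G$. We may assume that the learner uses only anchored classifiers. For $\sigma\in\{0,1\}^k$, let $h_\sigma\in\mathcal H$ be anchored with $h_\sigma(x_i)=\sigma_i$.

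**Proof of (a).** Put $\omega=\sqrt\epsilon$ and $\zeta=16B\sqrt\epsilon$. Place mass $q\in[0,q_0/2]$ on $(x_R,0)$, where $q$ is chosen below. Let $\beta_+,\beta_-\in[1/(2B),1]$ be the partial derivatives of $G(u,u')$ at $(q,0)$. Put
$$w=\frac{\beta_+}{\beta_++\beta_-},\qquad m=\beta_+(1-w)=\beta_-w\in\Big[\frac1{4B},1\Big].$$
Give each $x_i$ mass $\omega/k$, and set
$$P_\sigma(y=1\mid x_i)=\begin{cases}w+\zeta/\beta_+&\text{if }\sigma_i=1,\\ w-\zeta/\beta_-&\text{if }\sigma_i=0.\end{cases}$$
By (4), $\omega\le\tau/8\le1/(256B^3)$. Thus $q+\omega\le q_0$ and $\zeta\le m$. Also, the conditional probabilities lie in $[1/(8B),1-1/(8B)]$.

Charge $\beta_+$ for a false positive and $\beta_-$ for a false negative. At $x_i$, predicting $\sigma_i$ has expected cost $m-\zeta$. The other prediction has expected cost at least $m$. Define
$$\ell(q)=G(q,0)+\omega(m-\zeta)+B\omega^2/2.$$
Taylor's theorem and Lemma 2(c) give $G(h_\sigma)\le\ell(q)$. For every mixture $D$ of anchored classifiers, they also give
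$$G(D)\ge\ell(q)+\omega\zeta\operatorname{err}-B\omega^2=\ell(q)+B\epsilon(16\operatorname{err}-1).$$

The function $\ell$ is continuous and does not depend on $\sigma$. It satisfies $\ell(0)\le2\omega\le\tau$ and $\ell(q_0/2)\ge q_0/(4B)\ge\tau$. Choose $q$ with $\ell(q)=\tau$.

Then every $P_\sigma$ is feasible, and $\operatorname{err}>1/8$ violates (2). Neighboring distributions have divergence at most
$$\kappa=\frac\omega k\cdot16B\,(4B\zeta)^2\le\frac{CB^5\epsilon^{3/2}}k.$$
Now (12) proves (a).

**Proof of (b).** By Lemma 2(c), there are $u,u'\in[\tau,2B\tau]$ with $G(u,0)=G(0,u')=\tau$. Put $s=6B\epsilon$. Under $P_1$, give $(x_1,0)$ and $(x_1,1)$ the masses $u$ and $u'+s$. Under $P_0$, give them the masses $u+s$ and $u'$. The total is at most $q_0$, by (4).

Under $P_j$, predicting $j$ at $x_1$ gives $G=\tau$. The other prediction gives $G\ge\tau+s/(2B)=\tau+3\epsilon$. So both distributions are feasible. Moreover, an output satisfying (2) puts weight at least $2/3$ on the prediction $j$, and therefore identifies $j$.

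The divergence is at most the chi-square divergence, which is at most $2s^2/\tau$. The two-point bound gives
$$n\ge\frac{\tau\ln(1/(4\delta))}{72B^2\epsilon^2}.$$
For $\delta\le1/8$ we have $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$, which proves (b).

**Proof of (c).** Give each $x_i$ mass $\tau/k$. Set $P_\sigma(y=\sigma_i\mid x_i)=1/2+\zeta$, where $\zeta=4\eta/\tau\le1/4$.

The classifier $h_\sigma$ minimizes the error, and it is feasible because $G\le R\le\tau$. The excess error of the output is $2\tau\zeta\operatorname{err}=8\eta\operatorname{err}$. Thus $\operatorname{err}>1/8$ violates (3). Here $\kappa\le C\eta^2/(\tau k)$, and (12) proves (c). ∎

### D.2 Proof of Theorem 4

Let $\mathcal X$ consist of a point $x_L$ and $d$ pairs $\{x_{i,0},x_{i,1}\}$. For $\sigma\in\{0,1\}^d$, let $h_\sigma$ accept exactly the points $x_{i,\sigma_i}$. The class $\mathcal H=\{h_\sigma\}$ has VC dimension $d$.

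Put $\beta=(\phi(1+1/r)+\phi(1-1/r))/(2\Phi)$. By (6), $\beta\ge1/B$. Let $\zeta=2\epsilon/\tau\le1/4$, and define $\omega$ by $\beta\omega(1/2-\zeta)=\tau$. Then $\omega\le4B\tau\le1$ and $\beta\omega\ge2\tau$.

Under $P_\sigma$, each paired point has mass $\omega/(2d)$, and its label agrees with $h_\sigma$ with probability $1/2+\zeta$. The remaining mass is on $(x_L,0)$.

Every $h\in\mathcal H$ has equal false positive and false negative mass. Its mean benefit is therefore $r$, and $G(h)=\beta R(h)$. For $D\in\Delta\mathcal H$ it follows that
$$G(D)=\beta\omega\big(\tfrac12-\zeta+2\zeta\operatorname{err}\big)\ge\tau+8\epsilon\operatorname{err}.$$
In particular $G(h_\sigma)=\tau$, so $P_\sigma$ is feasible, and $\operatorname{err}>1/8$ violates (2).

Neighboring distributions have divergence $\kappa\le C\omega\zeta^2/d\le CB\epsilon^2/(\tau d)$. Inequality (12) completes the proof. ∎
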